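\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}
\begin{center}
{\bf\Large The Exact Dimension of Quadratic Performance Tests for Multivariable Interval Control Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract: }
For $n\times n$ interval plants $B(s)D^{-1}(s)$ with $n\ge2$ and sufficiently high degree, we find the least dimension of a plant-independent testing set for every feasible, nonsingular quadratic frequency-domain specification of signature $(n,n)$. A finite test exists exactly when the multiplier of the specification never has a positive diagonal entry. In particular, the $n$-parameter tests of Wang, Wang and Yu can be replaced by a vertex test for strict positive realness, while their dimension cannot be lowered for the $H_\infty$ and Popov inequalities.

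\section{Introduction}

In an interval model, each coefficient of a plant varies independently between two bounds. A basic question of parametric robust control is how small a part of such a family must be examined in order to certify a property of all its members.

For scalar systems this part is often finite. Kharitonov \cite{khar} reduced the stability of an interval polynomial to four vertices, and the Box Theorem \cite{box} reduces closed-loop stability to finitely many segments. Vertex theorems are known for the $H_\infty$ norm \cite{cdb90}, strict positive realness \cite{cdb91}, the Popov criterion \cite{dtv} and the peak sensitivity \cite{sens}.

The multivariable tests have higher dimension. Kokame and Mori \cite{koka} gave an $n$-parameter stability test for $n\times n$ interval polynomial matrices. Kamal and Dahleh \cite{kama} used $2n$ parameters for closed-loop stability, the $H_\infty$ norm, strict positive realness and the Popov criterion. Wang, Wang and Yu \cite{wwy} lowered this number to $n$; see also \cite{wwyl}. They call their stability test minimal and use the same set for the three performance problems, but prove no lower bound. Lower bounds are known in neighbouring settings, such as faces of matrix polytopes \cite{cobb} and vertex tests for interval matrices \cite{krei}. An isolated unstable member of a multilinear family was exhibited in \cite{acke}, and we use the same kind of obstruction.

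Here we determine how far the dimension of the performance tests can be reduced. We consider inequalities of the type used in the theory of integral quadratic constraints \cite{iqc}, with multiplier $\Pi=F^*F-H^*H$, where $F,H$ are real $n\times2n$ polynomial matrices. Let $d$ be the largest order, not exceeding $n$, of a principal submatrix of $\Pi$ whose real part can be made positive definite at some frequency by a diagonal change of phases. We give a testing set of dimension $d$. We then show that no testing set chosen independently of the interval bounds has smaller dimension. This lower bound assumes that $n\ge2$, that $\binom FH$ is nonsingular, that some plant meets the specification, and that plants of sufficiently high degree are allowed. For the $H_\infty$ norm we also give an explicit example of degree two, in which the faces of dimension $n-1$ underestimate the worst norm by an arbitrarily large factor.

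\section{Preliminaries}

Polynomials and rational functions have real coefficients unless stated otherwise. We write $\|\cdot\|$ for the Euclidean and spectral norms, $|\lambda|$ for the maximum norm of a parameter vector, and $E_{ik}$ for matrix units. The principal submatrix of $M$ on an index set $S$ is $M_S$.

\medskip
{\bf Definition 2.1}\ \ Let $r(s)=\sum_k r_ks^k$, $r_k\in[r_k^L,r_k^U]$, be an interval polynomial, where $r_k^L=r_k^U$ is allowed. Put
$$e_0=r_0^L+r_2^Us^2+r_4^Ls^4+\cdots,\qquad o_0=r_1^Ls+r_3^Us^3+r_5^Ls^5+\cdots,$$
and obtain $e_1,o_1$ by exchanging $L$ and $U$. The members
\begin{equation}\label{square}
(1-t)e_0+te_1+(1-t')o_0+t'o_1,\qquad (t,t')\in[0,1]^2,
\end{equation}
form a square, whose corners and sides are the {\it Kharitonov vertices} and {\it edges}. At each point $j\omega$, the members (\ref{square}) take all the values that the whole interval polynomial takes \cite{dasg}.

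\medskip
{\bf Definition 2.2}\ \ A nonzero polynomial is {\it Hurwitz} if it has no zero with $\re s\ge0$. A square polynomial matrix is Hurwitz if its determinant is. A rational matrix, possibly improper, is {\it stable} if it has no finite pole with $\re s\ge0$.

\medskip
We represent a plant $G=BD^{-1}$, with $B,D$ of size $n\times n$, by the $2n\times n$ polynomial matrix $P=\binom BD$. An {\it interval family} $\cal P$ is obtained by letting the entries of $P$ range independently over interval polynomials.

\medskip
{\bf Definition 2.3}\ \ A {\it specification} is a polynomial matrix $\Psi=\binom FH$, with $F,H$ of size $n\times2n$. Its {\it multiplier} is
$$\Pi(\omega)=F(j\omega)^*F(j\omega)-H(j\omega)^*H(j\omega).$$
We say that $P$ {\it meets} $\Psi$ if $FP$ is Hurwitz and
\begin{equation}\label{fdi}
P(j\omega)^*\Pi(\omega)P(j\omega)\succ0\qquad\mbox{for all }\omega\in\R.
\end{equation}
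The specification is {\it nonsingular} if $\det\Psi\not\equiv0$. It is {\it feasible} if it is met by some $P$ with $\det D\not\equiv0$. A family has {\it no degree dropping} if $\det FP$ is nonzero and has the same degree for all members.

\medskip
When $FP$ is Hurwitz, (\ref{fdi}) says that $\|HP(FP)^{-1}\|<1$ on the imaginary axis. Section 4 lists the standard cases.

\medskip
{\bf Definition 2.4}\ \ Fix a degree bound $m$. A point of $[0,1]^{2n^2(m+1)}$ selects a member of every interval family of degree at most $m$, by giving the relative position of each coefficient in its interval. A subset of this cube is a {\it universal test} for $\Psi$ if, for every such family with no degree dropping, all members meet $\Psi$ whenever the selected members do. Dimension means Hausdorff dimension.

\medskip
Testing sets built from Kharitonov vertices and edges are selected in this way. We shall use the following classical embedding theorem.

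\medskip
{\bf Lemma 1}\quad (Darlington embedding \cite{bele}) A stable rational $n\times n$ matrix of norm at most one on the imaginary axis is the upper left block of a stable rational $2n\times2n$ matrix that is unitary on the imaginary axis.

\section{Main Results}

Let ${\cal P}_E$ be the set of members whose entries all lie on Kharitonov edges, with at most one non-vertex entry in each row of $[B\ D]$, in each column of $B$ and in each column of $D$. It is a finite union of $n$-parameter families. The performance tests in \cite{wwy} are derived from the following result, which we quote for comparison only.

\medskip
{\bf Proposition 1} \cite{wwy}\ \ Let $A,C$ be fixed polynomial matrices, and let $\det(BA+DC)$ have constant degree on $\cal P$. Then $BA+DC$ is Hurwitz on $\cal P$ if and only if it is Hurwitz on ${\cal P}_E$.

\medskip
Our testing set depends on the specification. Call a set $S\subset\{1,\dots,2n\}$ of rows of $P$ {\it active} if there are $\omega\in\R$ and $u\in\C^S$ such that
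\begin{equation}\label{active}
\big(\re[\,\overline{u_i}\,\Pi_{ik}(\omega)\,u_k]\big)_{i,k\in S}\succ0 .
\end{equation}
The empty set is active. Condition (\ref{active}) forces $u_i\ne0$, and only the phases of the $u_i$ matter.

A {\it pattern} is a set of positions $X=\{(i,\sigma(i)):i\in S\}$, where $\sigma:S\to\{1,\dots,n\}$ is injective. It is active if $S$ is. Let ${\cal P}_X$ consist of the members whose entries in $X$ lie on Kharitonov edges and whose other entries are Kharitonov vertices. Put
$${\cal P}_\Psi=\bigcup_{X\ {\rm active}}{\cal P}_X,\qquad
d(\Psi)=\max\{|S|:\ S\mbox{ is active},\ |S|\le n\}.$$

{\bf Theorem 1}\ \ Let $\Psi$ be any specification and $\cal P$ any interval family. Then (\ref{fdi}) holds on $\cal P$ if and only if it holds on ${\cal P}_\Psi$. If $\cal P$ has no degree dropping, then all members of $\cal P$ meet $\Psi$ if and only if all members of ${\cal P}_\Psi$ do.

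\smallskip\noindent
Proof\ \ Necessity is clear. For sufficiency, apply (\ref{square}) to every entry. This gives members $P^t$, $t\in[0,1]^{4n^2}$, which take all the values of $\cal P$ at every frequency. Extend $P^t$ affinely to all real $t$. Call $(\omega,t)$ {\it bad} if $P^t(j\omega)^*\Pi(\omega)P^t(j\omega)$ is not positive definite.

Suppose that (\ref{fdi}) fails somewhere in $\cal P$. The bad set is closed and symmetric in $\omega$, so there is a least $\omega_*\ge0$ at which the cube contains a bad point. Choose a face $\Gamma$ of least dimension containing a point $t$ that is bad at $\omega_*$. We show that $P^t\in{\cal P}_\Psi$. This is clear if $\Gamma$ is a vertex. Otherwise $t$ is in the relative interior of $\Gamma$, and
\begin{equation}\label{noray}
\mbox{no ray from $t$ parallel to $\Gamma$ consists of points bad at $\omega_*$},
\end{equation}
since such a ray would meet a smaller face.

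Take $v\ne0$ such that $z=P^t(j\omega_*)v$ satisfies $z^*\Pi(\omega_*)z\le0$. Then $\|Fz\|\le\|Hz\|$ at $j\omega_*$, so $Fz=WHz$ there for a constant matrix $W$ with $\|W\|\le1$. If $\omega_*=0$, choose $v$ and $W$ real.

We first show that no two free coordinates of $\Gamma$ belong to the same row or the same column of $P$. Suppose that two do. Let $t(\tau)$ be obtained by adding $\tau_1,\tau_2$ to them, and put
$$f(\omega,\tau)=\det\big[(F(j\omega)-WH(j\omega))P^{t(\tau)}(j\omega)\big].$$
Every real zero of $f$ gives a bad point, and $f(\omega_*,0)=0$. The increment of $P$ is linear in $\tau$ and has rank at most one. Hence
$$f(\omega,\tau)=f_0(\omega)+\tau_1f_1(\omega)+\tau_2f_2(\omega)$$
with continuous $f_0,f_1,f_2$. If $f_1(\omega_*),f_2(\omega_*)$ are linearly dependent over $\R$, then $f(\omega_*,\cdot)$ vanishes on a line through $0$, contrary to (\ref{noray}). If they are independent, they are not both real, so $\omega_*>0$. For $\omega$ slightly below $\omega_*$, the equation $f=0$ then has a small real solution $\tau$, and $t(\tau)\in\Gamma$. This contradicts the choice of $\omega_*$.

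The free coordinates therefore correspond one to one to the positions of a pattern $X$. Let $S$ be its row set. Adding $\tau_i$ to the free coordinate in row $i$ changes only the component $z_i$, by $\tau_iu_i$ for some $u_i\in\C$. Thus $z^*\Pi(\omega_*)z$ is a polynomial of degree at most two in $\tau\in\R^S$, and the matrix of its quadratic part is the one in (\ref{active}). If this matrix were not positive definite, the polynomial would be concave on some line through $0$. It would then be nonincreasing on one of the two rays of that line, contrary to (\ref{noray}). Hence $X$ is active and $P^t\in{\cal P}_X$. This proves the first assertion.

Finally, (\ref{fdi}) implies that $\det FP$ has no imaginary zero. The family is connected and contains a vertex for which $FP$ is Hurwitz. With no degree dropping, continuity of the zeros gives the second assertion.\hfill$\Box$

\medskip
The lower bound needs three lemmas. The first chooses a direction in which (\ref{fdi}) will fail. The second builds a frequency response that fails only in this direction and at one frequency. The third supplies a polynomial factor that controls the effect of the uncertain coefficients.

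\medskip
{\bf Lemma 2}\ \ Let $n\ge2$, let $\Psi$ be nonsingular, and let $S$ be active with $1\le|S|\le n$. There are $\omega_0>0$ and $z\in\C^{2n}$ such that
$$\det\Psi(j\omega_0)\ne0,\qquad \|F(j\omega_0)z\|=\|H(j\omega_0)z\|=1,$$
the last $n$ components of $z$ are not all zero, and (\ref{active}) holds at $\omega_0$ with $u_i$ replaced by $\xi_i=(\Pi(\omega_0)z)_i$.

\smallskip\noindent
Proof\ \ Condition (\ref{active}) is open and is invariant under $(\omega,u)\mapsto(-\omega,\overline u)$. So it holds for some $u$ at some $\omega_0>0$ with $\det\Psi(j\omega_0)\ne0$. Write $\Pi=\Pi(\omega_0)$. As a real quadratic form, $z^*\Pi z$ has $2n$ positive and $2n$ negative squares. The real subspace
$$V=\{z:\ (\Pi z)_i/u_i\in\R\mbox{ for }i\in S\}$$
has codimension $|S|\le n$. In suitable real coordinates $(x,y,w)$ on $V$, the form is therefore $\|x\|^2-\|y\|^2$, where $x$ and $y$ each have at least $n\ge2$ components.

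The real functionals $l_i(z)=(\Pi z)_i/u_i$ are nonzero on $V$, because $\Pi$ is invertible. Since $\dim_\R V>2n$, the real or imaginary part of one of the last $n$ components of $z$ is another nonzero functional $l_0$ on $V$. The set $\{\|x\|=\|y\|=1\}$ is a connected real analytic manifold that spans $V$. None of these functionals vanishes identically on it, so neither does their product.

Take a point $z$ of this manifold at which the product is nonzero. Then $\|Fz\|=\|Hz\|\ne0$ at $j\omega_0$, and we scale $z$ to make both norms one. As $\xi_i=l_i(z)u_i$, the matrices (\ref{active}) for $\xi$ and for $u$ are congruent.\hfill$\Box$

\medskip
{\bf Lemma 3}\ \ Let $\hat P$ meet $\Psi$, put $\hat Z=\hat P(F\hat P)^{-1}$, and let $\omega_0,z$ be as in Lemma 2. For every integer $\kappa\ge1$ there is a stable rational $2n\times n$ matrix $Z$ with
$$FZ=I,\qquad Z(s)-\hat Z(s)=O(|s|^{-\kappa})\quad(s\to\infty),$$
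such that $\Phi_0(\omega)=Z(j\omega)^*\Pi(\omega)Z(j\omega)$ has the following properties. The kernel of $\Phi_0(\omega_0)$ is spanned by a unit vector $a$ with $Z(j\omega_0)a=z$. Moreover, for some $c>0$ and some integer $\ell$,
\begin{equation}\label{nominal}
\Phi_0(\omega)\succeq c\,(\omega^2-\omega_0^2)^2(1+\omega^2)^{-\ell}I\qquad(\omega\in\R).
\end{equation}

\noindent
Proof\ \ The matrix $\hat\Sigma=H\hat Z$ is stable and has norm less than one at every point $j\omega$. Embed it by Lemma 1 in
$$U=\begin{pmatrix}\hat\Sigma&U_{12}\\U_{21}&U_{22}\end{pmatrix}.$$
By unitarity, $U$ is proper, and at every point $j\omega$ the blocks $U_{12},U_{21}$ are invertible and $\|U_{22}\|<1$. Evaluating at $j\omega_0$, define
$$a=Fz,\quad b=Hz,\quad w=U_{12}^{-1}(b-\hat\Sigma a),\quad y=U_{21}a+U_{22}w.$$
Then $U\binom aw=\binom by$, so $\|w\|=\|y\|$. Also $w\ne0$, because $\|\hat\Sigma a\|<1=\|b\|$.

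Let $\psi=\det\Psi$ and take an integer $r\ge\deg\psi$. By scalar spectral factorization there is a Hurwitz polynomial $h$ of degree $r+2$ with
$$|h(j\omega)|^2=|\psi(j\omega)|^2+(\omega^2-\omega_0^2)^2(1+\omega^2)^r.$$
The function $\varphi=\psi/h$ is stable and strictly proper. On the axis $|\varphi|\le1$, with equality only at $\pm j\omega_0$.

We now use the all-pass interpolation familiar from the converse of the small gain theorem \cite{zdg}. Every complex number is the value at $j\omega_0$ of a real constant, or of a real multiple of $(\theta-s)/(\theta+s)$ with $\theta>0$. Hence there are a stable column $\beta(s)$ and a stable row $\alpha(s)$, both of norm one on the axis, with
$$\beta(j\omega_0)=\frac{w}{\varphi(j\omega_0)\|w\|},\qquad \alpha(j\omega_0)=\frac{y^*}{\|y\|}.$$
Put $\Delta=\varphi\beta\alpha$, so that $\Delta(j\omega_0)y=w$. The matrix $U_{22}\Delta$ has norm less than one on the axis and vanishes at infinity. So $\|U_{22}\Delta\|_\infty<1$, and
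$$L=(I-U_{22}\Delta)^{-1}U_{21},\qquad \Sigma=\hat\Sigma+U_{12}\Delta L$$
are stable and proper. The matrix $L$ is invertible on the axis. At $j\omega_0$ we have $La=y$ and $\Sigma a=b$. Define
$$Z=\Psi^{-1}\binom I\Sigma=\hat Z+\frac{\operatorname{adj}\Psi}{h}\binom{0}{U_{12}\beta\alpha L}.$$
Then $Z$ is stable, $FZ=I$ and $Z(j\omega_0)a=z$. The decay condition holds when $r$ is large.

Since $U\binom{I}{\Delta L}=\binom{\Sigma}{L}$, on the axis we have
$$\Phi_0=I-\Sigma^*\Sigma=L^*(I-|\varphi|^2\alpha^*\alpha)L.$$
This identifies the kernel at $\omega_0$. It also gives $0\preceq\Phi_0\preceq I$, and therefore
$$\Phi_0\succeq(\det\Phi_0)I=(\omega^2-\omega_0^2)^2\,\frac{|\det L|^2(1+\omega^2)^r}{|h|^2}\,I.$$
The last fraction is a rational function of $\omega$ that is positive on $\R$, so (\ref{nominal}) follows.\hfill$\Box$

\medskip
{\bf Lemma 4}\ \ Let $n\ge2$ and $s_0=j\omega_0$ with $\omega_0>0$. Let $g$ be a Hurwitz polynomial, $m_0$ an integer, $Y_0\in GL_n(\C)$, and $a,w\in\C^n$ with $a\ne0$. There is a Hurwitz polynomial matrix $T$, divisible by $g$, of degree at least $m_0$, and with leading coefficient a nonzero multiple of $I$, such that $Y=T^{-1}$ satisfies
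$$Y(s_0)=Y_0,\qquad Y'(s_0)a=w.$$

\noindent
Proof\ \ The ring ${\cal A}=\C[s]/(s-s_0)^2$ records values and first derivatives at $s_0$. By Hermite interpolation at $\pm s_0$, each of its elements is represented by a real polynomial of degree at most three. Since $\cal A$ is local, each column of an invertible matrix over $\cal A$ contains a unit. Gaussian elimination therefore writes every matrix of determinant one over $\cal A$ as a product of $\nu$ matrices $I+pE_{ik}$, $i\ne k$. Here $p=0$ is allowed, and $\nu$ depends only on $n$.

Put $\chi=(s+1)^4$ and $f=\gamma g\chi^\nu(s+\theta)^r$, with $r\ge\max\{m_0,5\}$. As $\theta$ ranges over $(0,\infty)$, the number $(s_0+\theta)^r$ takes every phase. We can thus choose $\theta,\gamma>0$ so that $f(s_0)^n\det Y_0=1$. Next choose a complex matrix $Y_1$ with
$$Y_1a=w,\qquad \operatorname{tr}(Y_0^{-1}Y_1)=-nf'(s_0)/f(s_0).$$
This is possible because $n\ge2$: in a basis starting with $a$, the first condition fixes only one column of $Y_0^{-1}Y_1$.

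The matrix $M=f\,(Y_0+(s-s_0)Y_1)$ has determinant one over $\cal A$. Write $M^{-1}=\prod_{l=1}^\nu(I+p_lE_{i_lk_l})$, and let $\tilde p_l$ be the real polynomial of degree at most three representing $\chi p_l$. Set
$$T=f\chi^{-\nu}\prod_{l=1}^\nu(\chi I+\tilde p_lE_{i_lk_l}).$$
Each factor in the product is monic and has determinant $\chi^n$. Hence $\det T=f^n$, and $T$ has the required divisor, degree and leading coefficient. Over $\cal A$ we have $T=fM^{-1}$, that is, $T^{-1}=Y_0+(s-s_0)Y_1$.\hfill$\Box$

\medskip
We can now show that every active pattern can hide a single failing plant.

\medskip
{\bf Theorem 2}\ \ Let $n\ge2$, and let $\Psi$ be nonsingular and be met by $\hat P=\binom{\hat B}{\hat D}$, where $\det\hat D\not\equiv0$. Let $X=\{(i,\sigma(i)):i\in S\}$ be a nonempty active pattern. There are a polynomial matrix $P_0$ and a number $\rho>0$ such that the interval family
$$P_\lambda=\binom{B_\lambda}{D_\lambda}=P_0+\sum_{i\in S}\lambda_iE_{i,\sigma(i)},\qquad|\lambda|\le\rho,$$
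has the following properties.

1)\ \ It has no degree dropping, and every $FP_\lambda$ is Hurwitz.

2)\ \ $P_\lambda$ meets $\Psi$ if and only if $\lambda\ne0$.

3)\ \ Every pair $B_\lambda,D_\lambda$ is right coprime, $\det D_\lambda\not\equiv0$, and $B_\lambda D_\lambda^{-1}-\hat B\hat D^{-1}$ is strictly proper.

\smallskip\noindent
Proof\ \ {\it Construction.} Take $\omega_0,z,\xi$ from Lemma 2, and $Z,\Phi_0,a$ from Lemma 3. We choose $\kappa$ so large that every rational matrix $\binom{Z_B}{Z_D}=\hat Z+O(|s|^{-\kappa})$ satisfies
\begin{equation}\label{infty}
\det Z_D\not\equiv0,\qquad Z_BZ_D^{-1}-\hat B\hat D^{-1}\to0\quad(s\to\infty).
\end{equation}
This is possible because $\hat Z$ and the inverse of its lower block grow at most polynomially.

Write $\delta=\omega-\omega_0$ and $\Lambda=\operatorname{diag}(\lambda_i)_{i\in S}$. For small $\delta$, the least eigenvalue $\mu_0(\omega)$ of $\Phi_0(\omega)$ is simple. It has a smooth unit eigenvector $a(\omega)$ with $a(\omega_0)=a$. Let $N(\omega)$ consist of the rows of $\Pi(\omega)Z(j\omega)$ indexed by $S$. Put $\xi(\omega)=N(\omega)a(\omega)$, so that $\xi(\omega_0)=\xi$.

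Consider the affine space of complex $|S|\times n$ matrices that send $a$ to $j\xi$. Since $\xi\ne0$ and $|S|\le n$, it contains a matrix of full row rank. Such matrices are then dense in it. We can therefore choose $R$ with $Ra=0$ such that $jN(\omega_0)+R$ has full row rank, and so small that
\begin{equation}\label{q}
q(\lambda)=(\Lambda\xi)^*\Pi_S(\omega_0)(\Lambda\xi)-(R^*\Lambda\xi)^*\Phi_0(\omega_0)^+(R^*\Lambda\xi)
\end{equation}
is positive definite on $\R^S$. Here $+$ denotes the pseudoinverse, and the first term is positive definite by Lemma 2.

For an $n\times n$ matrix $Y$, let $Y_X$ be the matrix whose row $i\in S$ is row $\sigma(i)$ of $Y$. Apply Lemma 4 with $g$ a Hurwitz common denominator of $Z$. Since $\sigma$ is injective, we can choose $Y_0$ and $w$ so that $Y=T^{-1}$ satisfies
\begin{equation}\label{jet}
Y_X(j\omega_0)=jN(\omega_0)+R,\qquad Y_X(j\omega)a(\omega)=j\xi(\omega)+O(\delta^2).
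\end{equation}
Indeed, the first condition prescribes independent rows of $Y_0$. Given the first, the second prescribes only $Y_X'(j\omega_0)a$. Define
$$P_\lambda=ZT+E,\qquad E=\sum_{i\in S}\lambda_iE_{i,\sigma(i)}+\varepsilon(s^2+\omega_0^2)^2\binom I0 .$$
This is a polynomial matrix. The small constant $\varepsilon$ serves only to obtain coprimeness. On the axis, $P_\lambda^*\Pi P_\lambda$ is congruent to
$$\Phi(\omega,\lambda)=(Z+EY)^*\Pi\,(Z+EY).$$
In Lemma 4 we take $m_0>4+\max\{\kappa,\deg F\}$. Since $Y=O(|s|^{-m_0})$, while $Z$ and $\Pi$ grow at most polynomially, we may also take $m_0$ so large that
\begin{equation}\label{far}
\|\Phi(\omega,\lambda)-\Phi_0(\omega)\|\le c_1(|\lambda|+|\varepsilon|)(1+\omega^2)^{-\ell}
\end{equation}
for all real $\omega$ and $|\lambda|,|\varepsilon|\le1$. The constant $c_1$ may depend on $T$, but the required $m_0$ does not.

{\it Frequencies near $\omega_0$.} First let $\varepsilon=0$. Then $\Phi=\Phi_0+\Phi_1+\Phi_2$, where
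$$\Phi_1=N^*\Lambda Y_X+Y_X^*\Lambda N,\qquad \Phi_2=Y_X^*\Lambda\Pi_S\Lambda Y_X.$$
The least eigenvalue $\mu$ of $\Phi$ is simple and smooth near $(\omega_0,0)$. The second-order perturbation formula gives, uniformly for small $\delta$,
\begin{align*}
\mu={}&\mu_0+a(\omega)^*\Phi_1a(\omega)+a(\omega)^*\Phi_2a(\omega)\\
&-a(\omega)^*\Phi_1(\Phi_0-\mu_0I)^+\Phi_1a(\omega)+O(|\lambda|^3).
\end{align*}
By (\ref{jet}), the term linear in $\lambda$ is
$$2\sum_{i\in S}\lambda_i\re\big[\,\overline{\xi_i(\omega)}\,(j\xi_i(\omega)+O(\delta^2))\big]=O(|\lambda|\delta^2).$$
At $\omega_0$ the two contributions of $jN$ to $\Phi_1$ cancel, so $\Phi_1a=R^*\Lambda\xi$. Also $Y_Xa=j\xi$ there. Hence the part quadratic in $\lambda$ at $\omega_0$ is (\ref{q}), and
$$\mu=\mu_0(\omega)+q(\lambda)+O\big((|\delta|+|\lambda|)^3\big).$$
By (\ref{nominal}), $\mu_0(\omega)$ is at least a positive multiple of $\delta^2$. Restoring $\varepsilon$ changes $\Phi$ by $O(|\varepsilon|\delta^2)$. There are thus $c_2,\delta_0>0$ such that, for all small $\lambda$ and $\varepsilon$,
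\begin{equation}\label{near}
\Phi(\omega,\lambda)\succeq c_2(\delta^2+|\lambda|^2)I\qquad(|\delta|\le\delta_0).
\end{equation}

{\it The remaining frequencies.} For $\omega\ge0$ with $|\delta|\ge\delta_0$, the estimates (\ref{nominal}) and (\ref{far}) give $\Phi\succ0$ for all small $\lambda$ and $\varepsilon$, with a smallness bound independent of $\omega$. Negative frequencies follow by conjugation. On the other hand, $\Phi(\omega_0,0)=\Phi_0(\omega_0)$ is singular. So (\ref{fdi}) fails exactly at $\lambda=0$, $\omega=\pm\omega_0$.

Furthermore, $FP_\lambda=T+FE$ has the same nonsingular leading coefficient as the Hurwitz matrix $T$. It is therefore Hurwitz for small $\lambda$ and $\varepsilon$. This proves 1) and 2).

{\it Coprimeness.} We have $P_\lambda Y=\hat Z+O(|s|^{-\kappa})$, so (\ref{infty}) gives all of 3) except coprimeness. The rank of $P_0(s)$ can drop only at the finitely many zeros of $\det D_0$, which do not depend on $\varepsilon$. It does not drop at $\pm j\omega_0$, where $FP_0=T$. At each of the other zeros, $B_0$ is invertible for all but finitely many $\varepsilon$. Fix a small $\varepsilon$ avoiding these values. Then $P_0(s)$ has full column rank for every $s\in\C$.

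The rank of $P_\lambda(s)$ can drop only at zeros of $\det FP_\lambda$, and these stay in a compact set. After decreasing $\rho$, every $P_\lambda(s)$ has full column rank for every $s$, which is right coprimeness.\hfill$\Box$

\medskip
Theorems 1 and 2 together give the exact dimension.

\medskip
{\bf Theorem 3}\ \ Let $n\ge2$, and let $\Psi$ be nonsingular and feasible. For all sufficiently large degree bounds $m$, the least dimension of a universal test for $\Psi$ is $d(\Psi)$. For these $m$, a finite universal test exists if and only if
$$\Pi_{ii}(\omega)\le0\qquad\mbox{for all }i\mbox{ and all }\omega\in\R,$$
and in that case the Kharitonov vertices suffice.

\smallskip\noindent
Proof\ \ The set ${\cal P}_\Psi$ is selected by a finite union of cubes of dimension at most $d(\Psi)$. By Theorem 1, this union is a universal test.

Suppose $d(\Psi)\ge1$. Apply Theorem 2 to an active pattern of size $d(\Psi)$, and let $m\ge\deg P_0$. For any $t\in[0,1]^S$, consider the subfamily
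$$-\rho t_i\le\lambda_i\le\rho(1-t_i),\qquad i\in S.$$
It has exactly one failing member, whose uncertain coefficients have relative positions $t_i$. Every universal test must select this member. The projection of the test onto these $d(\Psi)$ coordinates is therefore all of $[0,1]^S$. Since projections do not increase Hausdorff dimension, the test has dimension at least $d(\Psi)$.

Finally, $d(\Psi)=0$ exactly when no diagonal entry of $\Pi$ is ever positive.\hfill$\Box$

\medskip
{\bf Remark 1}\ \ The lower bound applies to arbitrary subsets of the coefficient cube, not only to unions of faces. Theorem 2 also shows that no maximal active pattern can be omitted from ${\cal P}_\Psi$.

\medskip
{\bf Remark 2}\ \ The assumption $n\ge2$ cannot be removed from Theorem 2. For the scalar $H_\infty$ bound we have $d(\Psi)=1$, yet sixteen vertices suffice \cite{cdb90}. Lemma 4 shows where the two cases part. The phase of a scalar Hurwitz polynomial cannot decrease along the axis, which restricts its derivative. For a matrix, the corresponding restriction on the determinant leaves the derivative on any one vector free.

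\section{Applications}

We return to the three performance problems of \cite{kama,wwy}. Call $G=BD^{-1}$ {\it strictly positive real} if $D$ is Hurwitz and $G(j\omega)+G(j\omega)^*\succ0$ for all real $\omega$. Given a real symmetric $K\succ0$ and $\eta\ge0$, the {\it Popov inequality} requires the Hermitian part of $I+(1+j\omega\eta)KG(j\omega)$ to be positive definite for all real $\omega$.

Theorems 3 and 4 of \cite{wwy} test these two properties, and the bound $\|G\|_\infty<1$, on the $n$-dimensional set ${\cal P}_E$. They concern families of stable proper plants. The first assumes right coprime descriptions with $D$ column reduced, and the second assumes $G(\infty)=0$.

The table below puts these and some related conditions in the form of Definition 2.3. Here $c$ is real, $r,\gamma>0$, and $Q\succeq0$ is a real symmetric matrix. Each specification is nonsingular and is met by $B=\beta I$, $D=I$ for a suitable constant $\beta$. The last two columns give the diagonal blocks of $\Pi$.
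$$
\begin{array}{l|c|c|c|c}
\mbox{condition}&F&H&\Pi_{BB}&\Pi_{DD}\\ \hline
G+G^*+2Q\succ0&[I\ \ Q+I]&[I\ \ Q-I]&0&4Q\\
\|G-cI\|<r&[0\ \ rI]&[I\ \ {-cI}]&-I&(r^2-c^2)I\\
\mbox{Popov}&[(1+\eta s)K\ \ 2I]&[(1+\eta s)K\ \ 0]&0&4I\\
\|(I+G)^{-1}\|<\gamma&[\gamma I\ \ \gamma I]&[0\ \ I]&\gamma^2I&(\gamma^2-1)I
\end{array}
$$

{\bf Theorem 4}\ \ 1)\ \ Suppose that every $D$ in $\cal P$ is Hurwitz, or that $\det D$ has constant degree. Then all members are strictly positive real if and only if those whose entries are Kharitonov vertices are.

2)\ \ Suppose that every $D$ in $\cal P$ is Hurwitz. Consider the bound $\|G(j\omega)\|<1$, $\omega\in\R$, or the Popov inequality with given $K$ and $\eta$. It suffices to check the sets ${\cal P}_X$ for the $n!$ patterns of size $n$ that lie within $D$.

3)\ \ For $n\ge2$ and sufficiently large degree bounds, neither condition in 2) has a universal test of dimension less than $n$. This remains true for tests that need only be valid on families of strictly proper plants with $B,D$ right coprime and $D$ Hurwitz and column reduced.

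\smallskip\noindent
Proof\ \ For 1), take $Q=0$ in the first line of the table. The diagonal of $\Pi$ is zero, so Theorem 1 reduces $B^*D+D^*B\succ0$ to the vertices. This inequality makes $D(j\omega)$ invertible. If $\det D$ has constant degree, the Hurwitz property passes from a vertex to all members by continuity.

For both conditions in 2), the active sets are exactly the sets of rows of $D$. Theorem 1 gives 2), and $d(\Psi)=n$.

For 3), use Theorem 2 with $\hat P=\binom0I$ and argue as in Theorem 3. The plants obtained are right coprime and strictly proper. At infinity $D_\lambda T^{-1}$ tends to the lower block of $\hat Z$, which is $I$ or $I/2$. So $D_\lambda$ is column reduced. For the norm bound, $D_\lambda=FP_\lambda$ is Hurwitz.

For the Popov inequality we have $2D_\lambda=(I-\Sigma_\lambda)FP_\lambda$, where $\Sigma_\lambda=HP_\lambda(FP_\lambda)^{-1}$. The matrix $\Sigma_\lambda$ is stable. On the axis its norm is at most one, with equality only for $\lambda=0$, $\omega=\pm\omega_0$. By the maximum principle its norm is less than one in the open right half plane. It remains to exclude $D_0(j\omega_0)v=0$ with $v\ne0$. For such $v$ we would have $FP_0v=HP_0v$ at $j\omega_0$, so $T(j\omega_0)v$ would lie in the kernel of $\Phi_0(\omega_0)$. Then $P_0(j\omega_0)v$ would be a nonzero multiple of $z$ with zero lower half, contrary to Lemma 2.\hfill$\Box$

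\medskip
Part 1) also follows directly from the fact that $B^*D+D^*B$ is affine in $B$ and in $D$ separately. Its scalar counterpart is in \cite{cdb91}. Since the plants in part 3) are strictly proper, that lower bound applies equally to the condition $\|G\|_\infty<1$.

For a large class of multipliers, the search over phases in (\ref{active}) can be replaced by a rank computation.

\medskip
{\bf Theorem 5}\ \ Suppose that, for every real $\omega$, the diagonal of $\Pi_{BB}(\omega)$ is nonpositive and $\Pi_{DD}(\omega)\succeq0$. Then
$$d(\Psi)=\max_{\omega\in\R}\ \min_{J\subset\{1,\dots,n\}}\big(n-|J|+2\operatorname{rank}\,(\Pi_{DD}(\omega))_J\big).$$

\noindent
Proof\ \ Active sets contain only rows of $D$. Fix $\omega$ and write $\Pi_{DD}(\omega)=(x_i^*x_k)$ with $x_i\in\C^n$. The matrix (\ref{active}) is the real Gram matrix of the vectors $u_ix_i$. It is positive definite exactly when these vectors are independent over $\R$. In that case $|S\cap J|\le2\operatorname{rank}(\Pi_{DD}(\omega))_J$ for every $J$, which gives the upper bound.

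For the converse we use the defect form of Rado's theorem \cite[Section 11.2]{oxle}. For finite subsets $A_1,\dots,A_n$ of a real vector space, the largest number of independent vectors that can be taken from distinct $A_i$ is
$$\min_J\Big(n-|J|+\dim\operatorname{span}\bigcup_{i\in J}A_i\Big).$$
Taking $A_i=\{x_i,jx_i\}$ gives equality.\hfill$\Box$

\medskip
{\bf Remark 3}\ \ For $n\ge2$ and large degree bounds, Theorems 3 and 5 give the following least dimensions.

1)\ \ The condition $G+G^*+2Q\succ0$ needs exactly $k$ parameters when $Q=\operatorname{diag}(I_k,0)$. So every value from $0$ to $n$ occurs. When $Q$ is the all-ones matrix, which has rank one, it needs exactly two.

2)\ \ The condition $\|G-cI\|<r$ has a vertex test when $|c|\ge r$, and needs $n$ parameters when $|c|<r$.

3)\ \ The sensitivity bound needs $n$ parameters for every $\gamma$. Thus the twelve-vertex theorem of \cite{sens} has no finite multivariable counterpart.

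\section{Example}

For the $H_\infty$ norm, entries of degree two already defeat every test on faces of dimension less than $n$, and the error is unbounded. Let $n\ge2$ and $0<\epsilon\le1$. Take
$$p_i(s)=s^2+\epsilon s+k_i,\qquad k_i\in[1,3],\quad i=1,\dots,n,$$
and
$$B(s)=(s^2+1)E_{11},\qquad
D(s)=\operatorname{diag}(p_1,\dots,p_n)-(s^2+3)E_{12}-\sum_{i=2}^{n-1}E_{i,i+1}.$$
This is a cascade of $n$ lightly damped oscillators, with a notch at each end of the range of their natural frequencies.

Every $D$ is Hurwitz and column reduced. The pair $B,D$ is right coprime: at a zero of $\det D$, the equation $Bv=0$ gives $v_1=0$, and then $Dv=0$ gives $v_2=\dots=v_n=0$. The plant $G=BD^{-1}$ is proper. Its only nonzero row is the first, with entries
$$g_1=\frac{s^2+1}{p_1},\qquad g_l=\frac{(s^2+1)(s^2+3)}{p_1\cdots p_l}\quad(2\le l\le n).$$

Treating $|\omega|\ge1/2$ and $|\omega|<1/2$ separately, we find $|p_i(j\omega)|\ge\epsilon/2$. For $k\in\{1,3\}$ we also have $|k-\omega^2|\le|p_i(j\omega)|+2$. Hence, on the axis,
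$$\Big|\frac1{p_i}\Big|\le\frac5\epsilon,\qquad
\Big|\frac{s^2+k}{p_i}\Big|\le\frac5\epsilon,\qquad
\Big|\frac{s^2+k_i}{p_i}\Big|\le1 .$$
The first two bounds give $|g_l|\le(5/\epsilon)^l$.

On the boundary of the parameter cube, some $k_i$ equals $1$ or $3$. Pairing $p_i$ with the factor $s^2+k_i$ of the numerator improves the bound on $|g_n|$ to $(5/\epsilon)^{n-1}$. So on every face of dimension $n-1$,
$$\|G\|_\infty\le\sqrt n\,(5/\epsilon)^{n-1}.$$
At the centre $k_1=\dots=k_n=2$, however,
$$\|G\|_\infty\ge|g_n(j\sqrt2)|=(\sqrt2\,\epsilon)^{-n}.$$
For fixed $n$, the ratio of these two bounds tends to infinity as $\epsilon\to0$. For instance, with $n=2$ and $\epsilon=10^{-3}$, the norm is below $7072$ on all four sides of the parameter square and is at least $500000$ at its centre.

\section{Conclusions}

For $n\ge2$ and plants of sufficiently high degree, the least dimension of a universal test for a feasible, nonsingular quadratic specification is $d(\Psi)$. Of the three $n$-parameter performance tests in \cite{wwy}, the one for strict positive realness can be reduced to vertices, and the other two have optimal dimension. We have not minimized the number of cubes in the test or the degree required in Theorem 2. The lower bound does not cover singular specifications.

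\end{document}
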